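# Tower-type sample sizes for affine hypotheses on a Markov chain observed at random times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain with transition matrix $P$ on $N$ states is observed at times separated by hidden iid gaps of unknown law. Barsotti, Philippe and Rochet test affine hypotheses on $P$ by using the fact that $P$ commutes with the transition matrix $Q$ of the observations. We study the cost of detecting the alternatives that commutation misses, for irreducible $Q$ and rational data of bit length polynomial in $N$. When commutation excludes the null hypothesis, $2^{N^{O(1)}}$ observations suffice. When the mean gap is bounded by a fixed integer $\kappa\ge2$, every $Q$ that the null hypothesis cannot produce is detectable. However, the worst-case sample size is then a tower of exponentials of height $\Theta(N)$, even for hypotheses on the support of $P$. With no restriction on the gaps, the lower bound persists for general affine hypotheses. For every $m$, the examples have $O(m)$ states and contain a line of alternatives whose detection boundary is of exact order $1/\log^{(m)}n$, where $\log^{(m)}$ is the $m$-fold logarithm.

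## 1. Introduction

A Markov chain is often recorded at instants that have nothing to do with its jumps, so that the number of transitions between two records is lost. If these numbers are iid with law $\mu$ and independent of the chain, the records form a new Markov chain. Its transition matrix is $Q=G_\mu(P)$, where $P$ is the original matrix and $G_\mu$ is the generating function of $\mu$.

Barsotti, De Castro, Espinasse and Rochet [3] eliminate the unknown $\mu$ through the relation $PQ=QP$, and estimate a sparse $P$ at rate $n^{-1/2}$ when this relation identifies it. Barsotti, Philippe and Rochet [4] use the same relation to test affine hypotheses on $P$. Under their assumptions, the test is consistent as soon as no matrix satisfying the hypothesis commutes with $Q$. Identifiability through commutation is studied further in [6].

Commutation discards the positivity of $P$ and of $\mu$. A false hypothesis may therefore contain a matrix commuting with $Q$, although none of its elements can produce $Q$. Can a better test reject in this case, and how many observations does it need?

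We show that such a test exists whenever the mean gap is bounded by a known integer $\kappa\ge 2$, but that its cost is not elementary. For irreducible $Q$ and rational data of polynomial bit length, the sample size is at most singly exponential under the condition of [4]. Without that condition, its worst-case value is a tower of height $\Theta(N)$. The lower bound applies to all tests, and it already holds for the hypothesis $\operatorname{supp}(P)\subseteq S$, which is the type of hypothesis in the first experiment of [4]. For general affine hypotheses it also holds when $\mu$ is unrestricted. At fixed $N$, the local rate $n^{-1/2}$ can be replaced by the reciprocal of an iterated logarithm.

We know of no earlier bound of this kind for the model. For a fully observed chain, identity testing has polynomial cost in the natural parameters [10]. The gaps are observed in [2]. The hardness of finding stochastic roots [5] concerns computation with a fixed gap, and not sample size.

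Several ingredients are borrowed. Our upper bound iterates a separation theorem of Jeronimo, Perrucci and Tsigaridas [7]. Our lower bound follows the classical chain $x_j=x_{j-1}^2$, which produces doubly exponentially small numbers (see [7, Example 13]). Here the unknown clock replaces squaring by exponentiation. Related logarithmic error bounds are known for exponential cones [8]. Encodings of signed matrices in Markov chains appear in [1, 9], and the comparison of moments by Hermite interpolation is used in [11].

Section 2 sets up the testing problem. Sections 3 and 4 state the upper and lower bounds, and Section 5 describes the construction. Section 6 concludes, and the Appendix contains the proofs.

## 2. The problem

We observe $Y_0,\dots,Y_n$, a Markov chain on $N\ge3$ states with transition matrix
$$G_\mu(P)=\sum_{k\ge0}\mu(k)P^k .$$
The law of $Y_0$ is fixed and is the same under all hypotheses. None of our bounds depends on it.

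An *affine hypothesis* is a non-empty set $\mathcal M_0$ consisting of all stochastic matrices that satisfy a system $A_0\operatorname{vec}(P)=b_0$ of at most $N^2$ equations. It is a *support hypothesis* if every equation has the form $P_{ij}=0$. For $\kappa\in\{2,3,\dots\}\cup\{\infty\}$, the matrices that can be observed under the null hypothesis form the set
$$\mathcal Q_\kappa=\{G_\mu(P):\ P\in\mathcal M_0,\ \mathbb E_\mu(\tau)\le\kappa\},$$
where $\tau$ denotes a gap. The value $\kappa=\infty$ leaves $\mu$ unrestricted.

Given an alternative $Q$, let $n_\kappa(Q)$ be the least $n$ for which some test rejects with probability at most $1/4$ under every element of $\mathcal Q_\kappa$, and with probability at least $3/4$ under $Q$. The test may depend on $Q$. We write $\|\cdot\|$ for the largest absolute entry of a matrix, and $\delta_\kappa(Q)$ for the distance from $Q$ to $\mathcal Q_\kappa$ in this norm.

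**Lemma 2.1.** *Let $Q$ be irreducible, with non-zero entries at least $a$. Then, with the convention $1/0=\infty$,*
$$\frac1{N\delta_\kappa(Q)}\le n_\kappa(Q)\le\frac{17N^6}{a^{2N}\delta_\kappa(Q)^2}.$$

A real matrix can be arbitrarily close to $\mathcal Q_\kappa$, so a worst-case bound must involve the precision of the data. A family of rational numbers has *size* at most $H$ if it can be written over a common denominator, with numerators and denominator bounded by $H$ in absolute value. The size of $\mathcal M_0$ is that of $(A_0,b_0)$.

Finally, let $\exp_0(t)=t$ and $\exp_{m+1}(t)=2^{\exp_m(t)}$, and let $\log^{(m)}$ be the inverse of $\exp_m$. The letter $C$ denotes absolute constants.

## 3. Upper bounds for tests on $P$

In this section $Q$ is irreducible, and both $Q$ and $\mathcal M_0$ have size at most $H$. The first result covers all alternatives against which the test on $P$ in [4] is shown to be consistent.

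**Proposition 3.1.** *If no element of $\mathcal M_0$ commutes with $Q$, then $n_\kappa(Q)\le (NH)^{CN^2}$ for every $\kappa$.*

With a bound on the mean gap, the commutation condition can be removed.

**Theorem 3.2.** *Let $\kappa<\infty$ and $h=\max(N,H,\kappa)$. If $Q\notin\mathcal Q_\kappa$, then*
$$n_\kappa(Q)\le\exp_{N+2}(Ch^3).$$

The condition $Q\notin\mathcal Q_\kappa$ is clearly necessary. The tower arises because the closest null distribution may use $N+1$ values of the gap, and each can be exponentially larger than the previous one.

## 4. Lower bounds for tests on $P$

The main result shows that this growth does occur.

**Theorem 4.1.** *There is an absolute constant $C_0\ge2$ with the following property. For every $m\ge1$ and every $\kappa\in\{2,3,\dots\}\cup\{\infty\}$, there exist an affine hypothesis $\mathcal M_0$ on $N\le C_0m$ states, matrices $Q_0,D$ and a number $\varepsilon_0>0$, each of size at most $2^{(2m)^{C_0}}$, such that:*

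1. *For $0<\varepsilon\le\varepsilon_0$, the matrix $Q_\varepsilon=Q_0+\varepsilon D$ is stochastic, and its entries are bounded below by a positive constant independent of $\varepsilon$.*
2. *For these $\varepsilon$, and for some $K$ depending only on $m$ and $\kappa$,*
$$\exp_m\Big(\frac1{C_0m\,\varepsilon}\Big)\le n_\kappa(Q_\varepsilon)\le\exp_m\Big(\frac K\varepsilon\Big).$$
3. *If $\kappa<\infty$, then $\mathcal M_0$ is a support hypothesis.*

Thus the smallest $\varepsilon$ detectable from $n$ observations is of exact order $1/\log^{(m)}n$.

One may read $Q_\varepsilon$ as a chain observed at every step. If this were known, the support hypothesis would be rejected at the first forbidden transition, after a time whose expectation is bounded uniformly in $\varepsilon$. The growth in $1/\varepsilon$ is therefore due entirely to the unknown clock.

For each $\varepsilon$, the lower bound is witnessed by a single null chain. It is irreducible and aperiodic, it has the same invariant law as $Q_\varepsilon$, and its gap law has finite support. Hence the bound also holds for stationary observations.

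Let $n^*_\kappa(N)$ be the largest finite value of $n_\kappa(Q)$ over all problems with at most $N$ states, irreducible $Q$, and data of size at most $2^{N^{C_0+1}}$.

**Corollary 4.2.** *Fix an integer $\kappa\ge2$. For all large $N$,*
$$\exp_{\lfloor N/C_0\rfloor}(0)\le n^*_\kappa(N)\le\exp_{N+4}(N),$$
*and the same holds if only support hypotheses are allowed. For general affine hypotheses, the lower bound also holds when $\kappa=\infty$.*

## 5. The construction

The numbers $G_\mu(\lambda^i)$ are the moments of $\lambda^\tau$. We use them to force the tail of $\mu$ to consist of $m$ atoms $k_1,\dots,k_m$. Writing $x_0=\varepsilon$ and $x_j=\lambda^{k_j}$, we also force $k_j=O(1/x_{j-1})$. Finally we demand $x_m=0$. This is impossible, but it can fail by as little as the reciprocal of a tower.

We first encode these conditions in a signed matrix. The passage to stochastic matrices is made in the proof of Theorem 4.1.

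### Constants

Fix $m$, and call rational data *tame* if their size is at most $2^{(2m)^{C}}$. Put
$$L=2m+7,\qquad \xi=-\tfrac34,\qquad \lambda=\frac1{100N}.$$
Here $N=O(m)$ is the final number of states, and $N\geq L$. No dimension below depends on $\lambda$, so this definition is not circular. Let
$$g(z)=g_1z+g_2z^2+\lambda^2\sum_{k=3}^{L-1}z^k,$$
where $g_1,g_2$ are determined by $g(1)=1$ and $g'(\xi)=0$. They lie within $10^{-3}$ of $3/5$ and $2/5$. In particular, $-1/4<g(\xi)<-1/5$ and $1/2<g''(\xi)<1$.

By Hermite interpolation, a polynomial $R\in\operatorname{span}(z^3,\dots,z^{L-1})$ is uniquely determined by arbitrary values of
$$R(1),R(\lambda),\dots,R(\lambda^{2m}),\quad R(\xi),R'(\xi),R''(\xi).$$
By Cramer's rule, there is a tame $\rho\in(0,\lambda^2]$ such that the coefficients of $R$ are bounded by $\lambda^2/2$ whenever these values are bounded by $100m\rho$. Set
$$\omega=\begin{cases}0&\text{if }\kappa<\infty,\\ \rho&\text{if }\kappa=\infty,\end{cases}\qquad r_0=\tfrac34,\qquad r_j=1-\big(m-j+\tfrac12\big)\rho\quad(1\le j\le m).$$
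From now on $0<\varepsilon\le\lambda\rho$.

### Equations

Let $J$ be the $L\times L$ lower shift matrix and $e$ the first basis vector of $\mathbb R^L$. The parameter $\theta$ consists of:

- a matrix $\Phi=\lambda J+\sum_{k=2}^{L-1}\phi_kJ^k$;
- columns $h_1,\dots,h_{L-1}\in\mathbb R^L$ and rows $y_1,\dots,y_{2m}\in\mathbb R^m$;
- scalars $c_0,\dots,c_{L-1}$, $\ x_0,\dots,x_{m-1}$, $\ z_0,\dots,z_m$ and $s_1,\dots,s_{3m}$.

We complete these by
$$h_0=g_1\lambda Je,\quad h_L=0,\quad x_m=0,\quad w_j=\omega+x_{j-1},\quad y_0=(w_1,\dots,w_m).$$
Call $\theta$ *admissible* if it satisfies the affine equations
$$\sum_{k<L}c_k\lambda^{ik}+y_i\mathbf 1=g(\lambda^i),\qquad 0\le i\le2m. \tag{1}$$

Let $\Theta$ be the direct sum of $\Phi$, the matrix with columns $h_1,\dots,h_{L-1}$, the matrix with rows $y_1,\dots,y_{2m}$, and the diagonal matrix listing the scalars. Consider the following equations:

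- **(a)** $\Phi h_{k+1}=h_k-c_ke$, for $0\le k<L$;
- **(b)** $y_i\operatorname{diag}(x_1,\dots,x_m)=y_{i+1}$, for $0\le i<2m$;
- **(c)** $s_j^2=x_{j-1}-x_j$, $\ s_{m+j}^2=z_j$ and $s_{2m+j}^2=1-z_j-x_{j-1}$, for $1\le j\le m$;
- **(d)** $1\cdot1=1$ and $1\cdot x_0=\varepsilon$;
- **(e)** $I\cdot\Theta=\Theta$.

Each line is a single identity for a product of two matrices of dimension $O(m)$, with diagonal matrices in (c) and (d). Taking direct sums and padding with zeros, we write the system as
$$UV-W=E_\varepsilon .$$
The square matrices $U,V,W$ have order $O(m)$, are affine in $\theta$, and do not involve $\varepsilon$. The matrix $W$ holds the right-hand sides of (a), (b), (c) and (e). The only non-zero entries of $E_\varepsilon$ are the right-hand sides $1$ and $\varepsilon$ of (d). Line (e) makes $\Theta$ a submatrix of $V$.

### Matrices

Let
$$Z=\begin{pmatrix}0&U&-W&0\\0&0&0&V\\0&0&0&I\\0&0&0&0\end{pmatrix}.$$
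Then $Z^3=0$, and $Z^2$ vanishes outside its upper right block, which equals $UV-W$. Let $\widehat E_\varepsilon$ have $E_\varepsilon$ in that block and zeros elsewhere. Define
$$A(\theta)=(\xi I+\lambda Z)\oplus\Phi\oplus\operatorname{diag}(\lambda,\dots,\lambda^{2m}),$$
$$T_\varepsilon=\Big(g(\xi)I+\tfrac12\lambda^2g''(\xi)\widehat E_\varepsilon\Big)\oplus g_1\lambda J\oplus\operatorname{diag}\big(g(\lambda),\dots,g(\lambda^{2m})\big).$$
Both have order $d=O(m)$, and $A(\theta)$ has spectral radius $3/4$. For every law $\mu$,
$$G_\mu(\xi I+\lambda Z)=G_\mu(\xi)I+\lambda G_\mu'(\xi)Z+\tfrac12\lambda^2G''_\mu(\xi)Z^2. \tag{2}$$
Only (1) will be part of the hypothesis. The quadratic equations are enforced by the observations, through (2).

The next two statements determine how nearly the equation $G_\mu(A(\theta))=T_\varepsilon$ can be solved.

**Proposition 5.1.** *There exist an admissible $\theta$ and a finitely supported law $\mu$, with mean at most $2$ if $\kappa<\infty$, such that:*

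1. *the off-diagonal entries of $A(\theta)$ are bounded by $\lambda$ in absolute value;*
2. *$\mu(0)=0$, $\mu(1)=g_1$, $\mu(2)=g_2$ and $\mu(3)\ge\lambda^2/2$;*
3. *$G_\mu(z_j)=r_j$ for all $j$, with $\frac34\le z_0\le\frac78$ and $\frac{15}{16}\le z_1\le\dots\le z_m<1$;*
4. *$\|G_\mu(A(\theta))-T_\varepsilon\|\le(\omega+\varepsilon)\lambda/\exp_m(\lambda/\varepsilon)$.*

**Proposition 5.2.** *Let $\theta$ be admissible with $\|\Theta\|\le b$, let $\mathbb E_\mu(\tau)\le\kappa$, and suppose that $\|G_\mu(A(\theta))-T_\varepsilon\|\le\delta$. If $\kappa=\infty$, suppose also that $|z_j|\le1$ and $|G_\mu(z_j)-r_j|\le\delta$ for $1\le j\le m$. Then*
$$\delta\ge1/\exp_m(K/\varepsilon),$$
*where $K$ depends only on $m$, $\kappa$ and $b$.*

## 6. Conclusion

With a bound on the mean gap, the commutation condition of [4] can be weakened to the necessary condition $Q\notin\mathcal Q_\kappa$. For data of polynomial bit length, this raises the worst-case sample size from at most one exponential to a tower of height $\Theta(N)$, whichever test is used.

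The examples are worst cases and say nothing about typical chains. Two questions remain open when $\mu$ is unrestricted. We have not proved a general upper bound in that case, and our lower bound there uses affine constraints that are not support constraints.

## 7. Appendix

### Proof of Lemma 2.1

By coupling, the laws of the observations under $Q$ and $Q'$ are at total variation distance at most $nN\|Q-Q'\|/2$. A successful test requires this to be at least $1/2$ for every $Q'\in\mathcal Q_\kappa$. This gives the lower bound.

For the upper bound, assume $\delta=\delta_\kappa(Q)>0$. Let $n_{ij}$ count the transitions from $i$ to $j$, and put $n_i=\sum_jn_{ij}$ and $t=N\sqrt n$. Under any $Q'$, the variable $n_{ij}-n_iQ'_{ij}$ is a sum of martingale differences with total variance at most $n/4$. By Chebyshev's inequality, the event
$$\mathcal E(Q')=\Big\{\max_{i,j}|n_{ij}-n_iQ'_{ij}|\le t\Big\}$$
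has probability at least $3/4$ under $Q'$.

We reject on $\mathcal E(Q)$. On this event, $n_j\ge n_{ij}-1\ge an_i-2t$ whenever $Q_{ij}>0$. Following paths from the most visited state gives $\min_in_i\ge a^Nn/N-2Nt$. If $\mathcal E(Q')$ also occurs for some $Q'\in\mathcal Q_\kappa$, then $\delta\min_in_i\le2t$. Together these inequalities give $\sqrt n\le4N^3a^{-N}/\delta$. For larger $n$ the two events are disjoint, so the test has the required level. ∎

### Proof of Proposition 3.1

Let $q\le H$ be a common denominator of $Q$. Minimizing $q\|QP-PQ\|$ over $P\in\mathcal M_0$ is a linear program in $N^2+1$ variables, with integer coefficients bounded by $2H$. Its value is positive and is attained at a vertex. By Cramer's rule, it is at least $(2H(N^2+1))^{-(N^2+1)}$.

Since $P$ commutes with $G_\mu(P)$, we have $\|QP-PQ\|\le2N\|Q-G_\mu(P)\|$. Lemma 2.1 with $a=1/H$ completes the proof. ∎

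### Proof of Theorem 3.2

We use the following result [7, Theorem 1]. Let a subset of $\mathbb R^v$, $v\ge2$, be defined by $s$ polynomial equations and non-strict inequalities, and let $f$ be another polynomial. Suppose that all these polynomials have integer coefficients bounded by $H'$, and degree at most an even integer $d'$. If the minimum of $f$ on a compact connected component of the set is non-zero, then its absolute value is at least
$$\big(2^{4-v/2}\max(H',2v+2s)\,d'^{\,v}\big)^{-v2^vd'^{\,v}}.$$

Let $K\ge h$ be an integer, and fix at most $N+1$ points of $\{0,\dots,K\}$. Consider the pairs $(P,\nu)$ where $P\in\mathcal M_0$ and $\nu$ is a law on these points with mean at most $\kappa$. They form a polytope in at most $2N^2$ variables, with $O(N^2)$ constraints. On it, the polynomial
$$f=q^2\sum_{i,j}(G_\nu(P)-Q)_{ij}^2$$
is positive. It has degree at most $2K+2$ and integer coefficients bounded by $K^{CK}$. The quoted result gives an integer $a\le CN^2$, independent of $K$, such that all these pairs satisfy
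$$\|G_\nu(P)-Q\|\ge2^{-K^a}. \tag{3}$$

The laws with mean at most $\kappa$ form a compact subset of $\ell^1$, so $\delta=\delta_\kappa(Q)$ is attained at some pair $(P,\mu)$. By the Cayley–Hamilton theorem and the identity $P^k\mathbf 1=\mathbf 1$, the points $(P^k,k)$ lie in an affine space of dimension at most $N$. Their mean under $\mu$ belongs to their convex hull. By Carathéodory's theorem, we may thus assume that $\mu$ has at most $N+1$ atoms $k_1<k_2<\cdots$.

Put $K_1=\max(h,a+2)$ and $K_{j+1}=2^{K_j^{a+1}}$. Since $k_1\le\kappa\le K_1$, there is a largest $j$ with $k_j\le K_j$. Let $\nu$ be the law of $\min(\tau,k_j)$. Either $\nu=\mu$ or $k_{j+1}>K_{j+1}$. In both cases, Markov's inequality gives $\|G_\nu(P)-G_\mu(P)\|\le\kappa/K_{j+1}$. By (3),
$$\delta\ge2^{-K_j^a}-\frac{\kappa}{K_{j+1}}\ge\frac1{K_{j+1}}\ge\frac1{K_{N+2}}.$$
The numbers $t_j=K_j^{a+2}$ satisfy $t_{j+1}\le2^{t_j}$ and $t_1\le2^{Ch^3}$. Hence $1/\delta\le\exp_{N+2}(Ch^3)$.

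We conclude by Lemma 2.1. Here and below, its square and prefactor are absorbed by using $\exp_m(t)^2\le\exp_m(2t)$ for $m,t\ge1$. ∎

### An inverse for $G_\mu$

The following fact is used twice. Suppose that $\mu(1)\ge0.55$ and $|q|<1/10$. On the unit circle,
$$|G_\mu(z)-q-\mu(1)z|\le1-\mu(1)+|q|<\mu(1).$$
By Rouché's theorem, the equation $G_\mu(z)=q$ has exactly one solution $\psi(q)$ in the closed unit disc. This solution is simple and lies in the open disc. Thus $\psi$ is holomorphic and bounded by $1$ on $|q|<1/10$, and its Taylor coefficients are real.

### Proof of Proposition 5.1

Put $t_0=\lambda/\varepsilon\ge L$ and, for $1\le j\le m$,
$$k_j=\Big\lfloor\frac{t_{j-1}}{4m\lambda}\Big\rfloor,\qquad t_j=\lambda^{1-k_j}.$$
Then $k_j\ge t_{j-1}+1$, so that $t_j\ge2^{t_{j-1}}$ and $k_j\ge L$. Set $x_j=\lambda/t_j$ for $j<m$, and recall that $x_m=0$. The sequence $(x_j)$ decreases, with $x_0=\varepsilon$ and $x_j=\lambda^{k_j}$ for $0<j<m$. Moreover,
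$$x_{j-1}k_j\le\frac1{4m},\qquad 0<w_j\le2\rho. \tag{4}$$
Set $y_i=(w_1x_1^i,\dots,w_mx_m^i)$ for $i\ge1$. Then (b) and (d) hold.

Let $R\in\operatorname{span}(z^3,\dots,z^{L-1})$ satisfy $R(\lambda^i)=y_i\mathbf 1$ for $0\le i\le2m$, and have the same value and first two derivatives at $\xi$ as $\sum_jw_jz^{k_j}$. Since $k^2(3/4)^{k-2}\le12$, all these data are bounded by $24m\rho$. The coefficients of $R$ are therefore bounded by $\lambda^2/2$.

Let $c_0,\dots,c_{L-1}$ be the coefficients of $g-R$. They are non-negative, they satisfy (1), and $\sum_kkc_k\le3/2$. Define
$$G_\mu(z)=g(z)-R(z)+\sum_{j=1}^mw_jz^{k_j}.$$
This gives a probability law satisfying item 2. If $\omega=0$, its mean is at most $3/2+1/4$ by (4).

Take $\Phi=\psi(g_1\lambda J)$. Since $\psi(0)=0$ and $\psi'(0)=1/g_1$, this matrix has the required form. Cauchy's estimate gives $|\phi_k|\le(10\lambda)^k\le\lambda$ for $k\ge2$. As $\Phi^L=0$,
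$$\sum_{k<L}c_k\Phi^k=G_\mu(\Phi)=g_1\lambda J.$$
Hence the vectors $h_k=\sum_{l=k}^{L-1}c_l\Phi^{l-k}e$ satisfy (a), with the prescribed $h_0$. Their $\ell^1$ norms are at most $1$.

Define $z_j\in(0,1)$ by $G_\mu(z_j)=r_j$. Since $G_\mu(z)\le z$ on $[0,1]$, we have $z_j\ge r_j$. Also $1-G_\mu(7/8)\le3/16+2m\rho\le1/4$. This proves item 3. For $u=x_{j-1}\le\lambda\rho$, the bounds (4) give
$$\begin{aligned}1-G_\mu(1-u)&\le\tfrac32u+u\sum_{i\le j}w_ik_i+\sum_{i>j}w_i\\&\le\big(m-j+\tfrac14\big)\omega+(m+1)u\ \le\ 1-r_j.\end{aligned}$$
Thus $z_j\le1-x_{j-1}$, and (c) has a solution with all $s_i\in[0,1]$. Every entry of $Z$ is now bounded by $1$, which proves item 1.

All of (a)–(e) hold, so $Z^2=\widehat E_\varepsilon$. The functions $G_\mu$ and $g$ agree to second order at $\xi$. By (2) and the choice of $\Phi$, the first two blocks of $G_\mu(A(\theta))$ and $T_\varepsilon$ coincide. In the last block,
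$$G_\mu(\lambda^i)-g(\lambda^i)=w_m\lambda^{ik_m}\le(\omega+\varepsilon)\lambda/t_m .$$
Since $t_m\ge\exp_m(\lambda/\varepsilon)$, item 4 follows. ∎

### Proof of Proposition 5.2

Implied constants depend only on $m$, $\kappa$ and $b$.

*Step 1: the equations hold approximately.* The upper right block of (2) gives
$$G''_\mu(\xi)(UV-W)=g''(\xi)E_\varepsilon+O(\delta).$$
By the first equation of (d), the matrices $UV-W$ and $E_\varepsilon$ have a common entry equal to $1$. Hence $G''_\mu(\xi)=g''(\xi)+O(\delta)$, and (a)–(d) hold up to $O(\delta)$.

Summing (a) gives $\sum_{k<L}c_k\Phi^ke=h_0+O(\delta)$. The second block of $G_\mu(A(\theta))$ gives the same relation with $\mu(k)$ in place of $c_k$. The matrix with columns $\Phi^ke$ is triangular, with diagonal entries $\lambda^k$ and bounded entries, so its inverse is bounded. Thus $c_k=\mu(k)+O(\delta)$.

Let $\sigma$ be the measure with mass $\mu(k)$ at $\lambda^k$ for each $k\ge L$. From (1), (b), the third block and $G_\mu(1)=1$, we obtain
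$$\int x^i\,d\sigma=\sum_{j=1}^mw_jx_j^i+O(\delta),\qquad0\le i\le2m. \tag{5}$$
By (c) and (d), the following relations hold up to $O(\delta)$:
$$\varepsilon=x_0\ge x_1\ge\dots\ge x_m=0,\qquad 0\le z_j\le1-x_{j-1}\quad(1\le j\le m). \tag{6}$$

*Step 2: from moments to tails.* Fix a smooth function $\chi$ with $\mathbb 1_{[-1,1]}\le\chi\le\mathbb 1_{[-2,2]}$, and let $f(x)=\chi(x/t)$, where $0<t\le1$. Let $f_0$ be the Hermite interpolant of $f$ at $x_1,x_1,\dots,x_m,x_m$, with repeated nodes allowed. Put $f_1(x)=\prod_j(x-x_j)^2$.

The divided differences of $f$ of order at most $2m$ are $O(t^{-2m})$. By Newton's formula, the coefficients of $f_0$ are $O(t^{-2m})$ and $|f-f_0|\le O(t^{-2m})f_1$. Applying (5) to $f_0$ and $f_1$ gives
$$\int f\,d\sigma=\sum_jw_jf(x_j)+O(\delta t^{-2m}).$$
Since $w_j\ge-O(\delta)$, it follows that, whenever $|x_i|\le t$ for all $i\ge j$,
$$\sigma([0,2t])\ge\sum_{i\ge j}w_i-O(\delta t^{-2m}). \tag{7}$$

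*Step 3: one level of the tower.* Choose $K_1=4\kappa$ if $\kappa<\infty$. Otherwise choose $K_1$ with $e^{-K_1/2}\le\rho/8$. For $0<u\le1$, put $k=\lceil K_1/u\rceil$ and $t=\lambda^k/2$.

Since $\log(1/t)=O(1/u)$, we can choose $K_2\ge2$, independent of $u$, with two properties. First, $2^{-K_2/u}\le\min(t/2,u)$. Second, when $\delta\le2^{-K_2/u}$, the number $\delta$ and all the error terms below are at most $\min(t,u,\rho)/8$. We claim that, for $1\le j\le m$,
$$x_{j-1}\ge u\ \text{ and }\ \delta\le2^{-K_2/u}\quad\Longrightarrow\quad x_j\ge2^{-K_2/u}. \tag{8}$$

Suppose instead that $x_j<t/2$. By (6), $|x_i|\le t$ for all $i\ge j$. Then (7) and $w_i=\omega+x_{i-1}$ give
$$\mu(\tau\ge k)\ge(m-j+1)\omega+u/2. \tag{9}$$
If $\kappa<\infty$, this contradicts $\mu(\tau\ge k)\le\kappa/k\le u/4$. If $\kappa=\infty$, then (6) gives $|z_j|\le1-u/2$, so that
$$r_j-\delta\le G_\mu(z_j)\le1-\mu(\tau\ge k)+\rho/8 .$$
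Hence $\mu(\tau\ge k)\le(m-j+3/4)\rho$, which contradicts (9) because $\omega=\rho$. This proves (8).

*Step 4: iteration.* Put $u_0=\varepsilon/2$ and $u_j=2^{-K_2/u_{j-1}}$. This sequence is non-increasing. If $\delta\le u_m$, then $x_0\ge u_0$ by (6), and repeated use of (8) gives $x_m\ge u_m>0$. This is impossible, so $\delta>u_m$.

Finally, the numbers $v_j=2K_2/u_j$ satisfy $v_j\le2^{v_{j-1}}$. Hence $1/u_m\le\exp_m(4K_2/\varepsilon)$. ∎

### Proof of Theorem 4.1 for $\kappa=\infty$

For square matrices $B,A$ of the same order, put
$$\Psi(B,A)=\frac12\begin{pmatrix}B+A&B-A\\B-A&B+A\end{pmatrix}.$$
Then $\Psi(B,A)^k=\Psi(B^k,A^k)$ for all $k\ge0$.

For $0\le j\le m$, let $\Pi_j$ be the $d\times d$ matrix that averages the first $d-m+j$ coordinates and fixes the others. These are orthogonal projectors with strictly decreasing ranges. With $z_{m+1}=1$, set
$$B(z)=z_0(I-\Pi_0)+\sum_{j=1}^mz_j(\Pi_{j-1}-\Pi_j)+\Pi_m=z_0I+\sum_{j=0}^m(z_{j+1}-z_j)\Pi_j .$$
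By the first expression, applying $G_\mu$ to $B(z)$ replaces each $z_j$ by $G_\mu(z_j)$.

Take $N=2d$ and $\varepsilon_0=\lambda\rho$. Let $\mathcal M_0$ consist of the stochastic matrices $\Psi(B(z),A(\theta))$ with $\theta$ admissible, and put $Q_\varepsilon=\Psi(B(r),T_\varepsilon)$. The parametrization is affine and tame, so $\mathcal M_0$ has tame equations by Cramer's rule.

Let $(\theta,\mu)$ be given by Proposition 5.1. In the second expression for $B(z)$, all terms are non-negative. The term $z_0I$ dominates the diagonal of $A(\theta)$ in absolute value. The term $(z_1-z_0)\Pi_0$ dominates its off-diagonal entries, since these lie in the first $d-2m$ coordinates and $\lambda\le1/(16d)$. The last term is positive. Hence $P=\Psi(B(z),A(\theta))$ is positive and doubly stochastic. The same argument applies to $Q_\varepsilon$, whose entries are at least $(1-r_m)/N$.

Items 3 and 4 of Proposition 5.1 give $\delta_\infty(Q_\varepsilon)\le\lambda/\exp_m(\lambda/\varepsilon)$. Lemma 2.1 yields the lower bound.

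Conversely, let $P\in\mathcal M_0$ and $\|G_\mu(P)-Q_\varepsilon\|\le\delta$. The entries of $\Theta$ are fixed linear forms in $P$, so they are bounded. The $z_j$ are eigenvalues of $P$, so $|z_j|\le1$. The assumptions of Proposition 5.2 therefore hold with $N\delta$ in place of $\delta$. Lemma 2.1 yields the upper bound. ∎

*Remark.* This null hypothesis satisfies the identifiability assumption A1 of [4] whenever $G'_\mu(\xi)\ne0$, for instance for Poisson gaps. Indeed, suppose that $A(\theta')$ commutes with $G_\mu(A(\theta))$. Since $Z^2Z'=Z'Z^2=0$, equation (2) gives $ZZ'=Z'Z$. The block coming from (e) then reads $\Theta'-\Theta=\Theta-\Theta'$, so $\theta'=\theta$.

### Proof of Theorem 4.1 for $\kappa<\infty$

We replace the affine constraints by forbidden transitions, using only $O(m)$ states.

*Step 1: a normal form for the constraints.* We claim that there are an absolute constant $p$, an integer $\ell=O(m)$, a set $\Omega\subseteq\{1,\dots,\ell\}^2$ and tame data $M,M',(b_{ij})$ such that, for every $pd\times pd$ matrix $X$,
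$$(MXM')_{ij}=b_{ij}\ \text{ for all }(i,j)\in\Omega\iff X=A(\theta)^{\oplus p}\text{ with $\theta$ admissible}. \tag{10}$$

Recall that $\lambda\Theta$ is a submatrix of $A(\theta)$. For an arbitrary $d\times d$ matrix $A$, read $\Theta$ from this position. Then $A$ has the required form if and only if:

- certain entries of $\Theta$ take prescribed values;
- $\Phi J=J\Phi$;
- equation (1) holds;
- $A=A(\theta)$.

Each list of scalars is a diagonal block $\Delta$ of $\Theta$, so it is also available as the row $\mathbf 1^\top\Delta$ and as the column $\Delta\mathbf 1$. Consequently, each of the four conditions prescribes some entries of a sum $\sum_{s=1}^pM_sAM'_s$, with $p$ bounded and all dimensions $O(m)$.

Now prescribe the off-diagonal blocks of $X$ to be zero, so that $X=A_1\oplus\dots\oplus A_p$. Every sum $\sum_sM_sA_sM'_s$ is then the product of a block row, $X$, and a block column. In this form we can impose the equalities $A_s=A_1$ and the four conditions. Stacking the boundedly many left factors into $M$, and the right factors into $M'$, proves (10).

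We include one trivial constraint $(i_0,j_0)\in\Omega$, for which row $i_0$ of $M$ vanishes and $b_{i_0j_0}=0$. For $(i,j)\notin\Omega$, we choose a tame $b_{ij}$ such that $(MXM')_{ij}\ge b_{ij}$ whenever $\|X\|\le1$.

*Step 2: the chains.* Let $\bar d=pd+1+\ell$ and $\bar N=2\bar d$. Let $\Pi$ be the $\bar d\times\bar d$ averaging matrix, and $\bar\pi$ the uniform law on $\bar N$ states, which we call *old*. With $(\theta,\mu)$ from Proposition 5.1, put
$$\bar P=\Psi\big(z_0I+(1-z_0)\Pi,\ A(\theta)^{\oplus p}\oplus\lambda^2I_{1+\ell}\big),$$
$$\bar Q_\varepsilon=\Psi\big(\tfrac34I+\tfrac14\Pi,\ T_\varepsilon^{\oplus p}\oplus g(\lambda^2)I_{1+\ell}\big).$$
The matrix $\bar P$ is doubly stochastic, with entries at least $1/(16\bar N)$. Since $\omega=0$,
$$\|G_\mu(\bar P)-\bar Q_\varepsilon\|\le\varepsilon\lambda/\exp_m(\lambda/\varepsilon). \tag{11}$$

Add *new* states $\alpha_1,\dots,\alpha_\ell,\beta_1,\dots,\beta_\ell,\mathsf a,\mathsf b,\mathsf o$, so that $N=\bar N+2\ell+3$. The transitions $\alpha_i\to\beta_j$ will encode (10). The last three states will force $\mu(1)$ to be large.

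Give each new state $y$ a row $u_y$ and a column $v_y$ of length $\bar N$. Writing $F=\binom{I}{-I}$, set
$$u_{\alpha_i}=\bar\pi+\tfrac12\big(\gamma M_{i\cdot},\ \lambda^{-1},\ \gamma\lambda^{-1}e_i^\top\big)F^\top,\qquad v_{\beta_j}=\mathbf 1+F\begin{pmatrix}\gamma M'_{\cdot j}\\-\lambda^{-1}\\-\gamma\lambda^{-1}b_{\cdot j}\end{pmatrix},$$
and $v_{\mathsf a}=\eta^3\mathbf 1$, $v_{\mathsf b}=\eta\mathbf 1$. All other $u_y$ equal $\bar\pi$, and all other $v_y$ equal $\mathbf 1$. The positive numbers $\gamma,\eta$ are chosen in Step 3. Whenever $B\mathbf 1=\mathbf 1$, direct multiplication gives
$$u_{\alpha_i}\Psi(B,X\oplus\zeta I)v_{\beta_j}=1+\gamma^2(MXM')_{ij}-\zeta\lambda^{-2}(1+\gamma^2b_{ij}). \tag{12}$$

Let $\Gamma$ be the $N\times\bar N$ matrix formed by $I$ followed by the rows $u_y$. Let $\Lambda$ be the $\bar N\times N$ matrix formed by $I-\eta\sum_yv_yu_y$ followed by the columns $\eta v_y$. Then
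$$\Lambda\Gamma=I,\qquad\Gamma\mathbf 1=\mathbf 1,\qquad\Lambda\mathbf 1=\mathbf 1.$$
The row $\pi=\bar\pi\Lambda$ has entries $\eta^4$ at $\mathsf a$, $\eta^2$ at $\mathsf b$, and $\eta$ at the other new states. Let $\pi^0$ be $\bar\pi$ extended by zeros, and put
$$\Xi=(e_{\mathsf a}-\eta^3e_{\mathsf o})(e_{\mathsf b}^\top-\pi)+(e_{\mathsf b}-\eta e_{\mathsf o})(\pi^0-\pi).$$
Both column factors are annihilated by $\Lambda$, and both row factors by $\Gamma$. Therefore
$$\Lambda\Xi=0,\qquad\Xi\Gamma=0,\qquad\Xi^2=(e_{\mathsf a}-\eta^3e_{\mathsf o})(\pi^0-\pi),\qquad\Xi^3=0.$$
Define
$$P^*=\Gamma\bar P\Lambda+\Xi,\qquad Q_\varepsilon=\Gamma\bar Q_\varepsilon\Lambda+g_1\Xi+g_2\Xi^2.$$
Both matrices have row sums $1$ and leave $\pi$ invariant.

The hypothesis $\mathcal M_0$ forbids three kinds of transitions:

- from $\alpha_i$ to $\beta_j$, for $(i,j)\in\Omega$;
- from $\mathsf a$ to any state other than $\mathsf b$;
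- from $\mathsf b$ to any new state.

*Step 3: the lower bound.* When $\gamma=0$, the entries of $u_{\alpha_i}\bar P-\bar\pi$ and of $\bar Pv_{\beta_j}-\mathbf 1$ are bounded by $\lambda$. We can thus choose a tame $\gamma>0$ such that, entrywise, $u_{\alpha_i}\bar P\ge1/(2\bar N)$ and $\bar Pv_{\beta_j}\ge1/2$.

Next choose a tame $\eta\in(0,\lambda]$ so small that the old columns of $\Gamma\bar P\Lambda$ have entries at least $1/(32\bar N)$, and that $\pi_i\ge1/(2\bar N)$ for old $i$. Both choices can be made independently of $\varepsilon$.

The rows of $P^*$ are then as follows.

- The old rows have all entries at least $\eta^4/2$.
- Row $\alpha_i$ has the entry $\eta\gamma^2\big((MA(\theta)^{\oplus p}M')_{ij}-b_{ij}\big)$ at $\beta_j$, by (12). This is non-negative, and it vanishes for $(i,j)\in\Omega$. The other entries are positive.
- Rows $\beta_j$, $\mathsf a$ and $\mathsf b$ equal $\pi$, $e_{\mathsf b}^\top$ and $\pi^0$ respectively.
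- Row $\mathsf o$ equals $(1+\eta+\eta^3)\pi-\eta^3e_{\mathsf b}^\top-\eta\pi^0\ge\pi/2$.

Hence $P^*\in\mathcal M_0$. Every row except $\mathsf a$ gives mass at least $1/32$ to the old states, so the entries of $(P^*)^3$ are at least $2^{-11}\eta^4$. By item 2 of Proposition 5.1, the entries of $G_\mu(P^*)$ are at least $2^{-12}\lambda^2\eta^4$, and
$$G_\mu(P^*)-Q_\varepsilon=\Gamma\big(G_\mu(\bar P)-\bar Q_\varepsilon\big)\Lambda .$$
By (11), we can choose a tame $\varepsilon_0\le\lambda\rho$ such that, for $\varepsilon\le\varepsilon_0$, the entries of $Q_\varepsilon$ are at least $2^{-13}\lambda^2\eta^4$ and
$$\delta_\kappa(Q_\varepsilon)\le\lambda/\exp_m(\lambda/\varepsilon).$$
This proves item 1 of the theorem and, by Lemma 2.1, the lower bound.

*Step 4: the upper bound.* Now let $P\in\mathcal M_0$ and $\mu$ be arbitrary, with $\mathbb E_\mu(\tau)\le\kappa$. Put $Q'=G_\mu(P)$ and $\delta=\|Q'-Q_\varepsilon\|$. We must show that $\delta\ge1/\exp_m(K/\varepsilon)$, so we may assume that $\delta$ is below any fixed constant depending on $m$. Implied constants are independent of $\varepsilon$, $P$ and $\mu$.

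We first bound $\mu(1)$. The matrix $Q'$ is positive, and its invariant law is $\pi'=\pi+O(\delta)$. This law is also invariant for $P$, because $P$ commutes with $Q'$. Started at $\mathsf a$, the chain $P$ moves to $\mathsf b$ and then to an old state. So for $k\ge2$,
$$(P^k)_{\mathsf{ab}}\le\max_{i\text{ old}}(P^{k-2})_{i\mathsf b}\le\max_{i\text{ old}}\frac{\pi'_{\mathsf b}}{\pi'_i}\le2\bar N\eta^2+O(\delta)\le0.01 .$$
On the other hand, $(Q_\varepsilon)_{\mathsf{ab}}=g_1+(1-g_1-g_2)\eta^2\ge g_1$. Hence $\mu(1)\ge0.55$, and the inverse $\psi$ of $G_\mu$ is available.

We next determine the form of $P$. The spectrum of $Q_\varepsilon$ splits into four parts: the points $1$, $3/4$ and $g(\xi)$, and a part inside the disc $|q|\le\lambda$. The corresponding spectral projectors do not depend on $\varepsilon$. The first three are
$$\mathcal P_1=\Gamma\Psi(\Pi,0)\Lambda,\qquad\mathcal P_2=\Gamma\Psi(I-\Pi,0)\Lambda,\qquad\mathcal P_3=\Gamma\Psi(0,X_0\oplus0)\Lambda,$$
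where $X_0$ is a coordinate projector of order $pd$. Call the fourth $\mathcal P_4$.

The projectors $\mathcal P'_i$ of $Q'$ defined by the same contours commute with $P$, and they equal $\mathcal P_i+O(\delta)$. On the range of $\mathcal P'_4$, every eigenvalue $z$ of $P$ satisfies $|z|\le1$ and $|G_\mu(z)|<1/20$. Thus $\psi\circ G_\mu$ is the identity near these eigenvalues, and
$$P\mathcal P'_4=\frac1{2\pi i}\oint_{|q|=1/20}\psi(q)(qI-Q')^{-1}\,dq .$$
Since $|\psi|\le1$, replacing $Q'$ by $Q_\varepsilon$ changes this integral by $O(\delta)$. The new integral is a real polynomial in $Q_\varepsilon$ that vanishes on the ranges of $\mathcal P_1,\mathcal P_2,\mathcal P_3$. Adding the terms $\mathcal P_iP\mathcal P_i$ for $i\le3$, and noting that $\mathcal P_1P\mathcal P_1=\mathcal P_1$, we obtain
$$P=\Gamma\Psi(B,X\oplus\zeta I)\Lambda+\zeta_0(I-\Gamma\Lambda)+\zeta_1\Xi+\zeta_2\Xi^2+O(\delta). \tag{13}$$
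Here $\zeta,\zeta_0,\zeta_1,\zeta_2$ are real and $B\Pi=\Pi B=\Pi$. The matrix $X$ is bounded, as one sees by forming $\Lambda P\Gamma$.

We now use the forbidden transitions. Row $\mathsf b$ of (13) is
$$(1-\zeta_0-\zeta_1)\pi+\zeta_0e_{\mathsf b}^\top+\zeta_1\pi^0+O(\delta).$$
It vanishes at $\mathsf o$ and at $\mathsf b$, so $\zeta_0=O(\delta)$. The rows $\alpha_i$ of $\Xi$ and $\Xi^2$ are zero. Hence the expression (12) is $O(\delta)$ for every $(i,j)\in\Omega$. The pair $(i_0,j_0)$ gives $\zeta=\lambda^2+O(\delta)$, and then the linear system in (10) holds up to $O(\delta)$. This system is fixed and consistent, so
$$X=A(\theta)^{\oplus p}+O(\delta)$$
for some bounded admissible $\theta$.

Write $A=A(\theta)$, and let $F_1$ consist of the first $d$ columns of $\Gamma F$. This is a fixed injective matrix, with
$$PF_1=F_1A+O(\delta),\qquad Q_\varepsilon F_1=F_1T_\varepsilon .$$
Since $A$ is bounded and has spectral radius $3/4$, we have $\sum_i\|A^i\|=O(1)$. As $P$ is stochastic, it follows that, uniformly in $k$,
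$$P^kF_1-F_1A^k=\sum_{i<k}P^{k-1-i}(PF_1-F_1A)A^i=O(\delta).$$
Averaging over $\mu$ gives $G_\mu(A)=T_\varepsilon+O(\delta)$. Proposition 5.2 and Lemma 2.1 now yield the upper bound. ∎

### Proof of Corollary 4.2

Apply Theorem 4.1 with $m=\lfloor N/C_0\rfloor$ and $\varepsilon=\varepsilon_0$. For large $N$, the matrix $Q_{\varepsilon_0}$ has size at most $2^{3N^{C_0}+1}\le2^{N^{C_0+1}}$. Its sample size is finite and at least $\exp_m(0)$.

The upper bound follows from Theorem 3.2, because $Ch^3\le\exp_2(N)$ for large $N$. ∎
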